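\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf
A Short Proof of a Corrected Dissipativity Guarantee\\ for Neural Koopman Models
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We revisit the theorem of Xu, Sivaranjani, and Gupta that transfers strict dissipativity of a neural Koopman model to dissipativity of the underlying nonlinear system outside a ball, and give a short proof of a corrected form. First, we observe that outside the ball the output error is bounded by a multiple of the lifted state. Then, we complete one square. This also weakens the condition on the dissipativity margins. The corrected form requires exact lifted dynamics, an output validation bound that holds for every input, and a radius exceeding the reconstruction error plus the decoder offset. In one degenerate case, a printed coefficient must also be doubled. Scalar examples show that none of these four qualifications can be omitted unless the conclusion is assumed in advance. For inexact lifted dynamics with a bounded one-step residual, the same proof gives the guarantee under an explicitly enlarged margin.
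\end{abstract}

\section{Introduction}\label{sec: intro}
Dissipativity \cite{willems} turns an energy balance for each subsystem into a guarantee for their interconnection, and is therefore a natural property to require of a model identified for control. Koopman models are linear in a lifted state, so the property can be imposed on them through a matrix inequality \cite{hara}. A controller is deployed on the plant, however, and the certificate must be carried from the model back to the plant. Xu, Sivaranjani, and Gupta \cite[Theorem~1]{xu} state such a result for models with a neural encoder $\phi$ and decoder $\psi$: if the strict dissipativity margins of the model exceed explicit thresholds, then the plant is dissipative for $\|x\|\geq\eta$.

However, the statement needs care. Assumption~2 of \cite{xu} says that the plant is $(Q,S,R)$-dissipative. If it is in force with the same matrices, the claim about the plant holds by assumption. If it is not, the claim is false as printed, and we therefore do not prove it word for word. We prove it, without that assumption, under four qualifications.
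\begin{enumerate}
\item[(a)] The encoded state $z=\phi(x)$ obeys the linear state equation. Both relations are written in \cite{xu}, but no hypothesis there bounds the mismatch between them.
\item[(b)] The output error bound at the evaluation states holds for every input. The first estimate in the original proof uses this.
\item[(c)] The radius $\eta$ exceeds the reconstruction error bound plus $\|\psi(0)\|$. The original proof uses this when it squares a lower bound on $\|z\|$.
\item[(d)] The term containing $\|\phi(0)\|$ in the threshold carries a factor $2$, as it does in the original proof but not in the statement. We need this only when the state domain has diameter below $2\eta$ and the Lipschitz constants of $\phi$ and $\psi$ have product below $1$. In every other case we obtain the printed threshold.
\end{enumerate}
For each qualification, we give a counterexample in which only that one fails. We also replace (a) by a bound on the mismatch, at an explicit cost in the margin.

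The only earlier argument for the theorem that we know is the one in \cite{xu}. It splits the error in the supply rate with two Young inequalities, passes from $\|z\|$ to $\|x\|$ through the encoder, makes the constant and linear terms quadratic using $\|x\|\geq\eta$, and returns to $\|z\|$ through the decoder. Its last step omits the change in stored energy. In this paper, we stay in the lifted space. Outside the ball the lifted state is bounded away from zero, so the output error satisfies a sector bound $\|e\|\leq\kappa\|z\|$, and a single completion of squares gives the dissipation inequality. The outcome is one condition with no tuning parameter, which the two thresholds of \cite{xu}, qualified by (d), imply.

The ingredients have clear precedents. Spending an excess of dissipativity to absorb model error is the approach of \cite{xia}. The expansion of the supply rate that we use appears in \cite{sivaranjani}, and our two Lipschitz estimates are those of \cite{xu}, reproved here. Treating a bounded perturbation as a proportional one outside a ball is standard in the study of ultimate boundedness \cite[Ch.~9]{khalil}, and proportional error bounds underlie the Koopman-based designs of \cite{straesser}. The need to control the dynamic residual when passing from a Koopman surrogate to the plant is stressed in \cite{preciado}. A different route, based on kernel storage functions and statistical bounds, is taken in \cite{ye}.

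Section~\ref{sec: problem} fixes the setting, Section~\ref{sec: main} states the results, and Section~\ref{sec: case} gives the counterexamples. The Appendix contains the proofs, which rely on no cited result.

\textbf{Notation:} We write $A'$ for the transpose of $A$, $I$ for an identity matrix, $\mathrm{id}$ for the identity map, and $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. Inequalities between symmetric matrices refer to definiteness. The diameter of a set $\mathcal{X}$ is $\operatorname{diam}\mathcal{X}$.

\section{Preliminaries}\label{sec: problem}
The plant is the discrete-time system
\begin{equation*}
\Sigma_{nl}:\ x(k+1)=f(x(k),u(k)),\quad y(k)=g(x(k),u(k)),
\end{equation*}
where $f:\mathcal{X}\times\mathcal{U}\to\mathcal{X}$, $g:\mathcal{X}\times\mathcal{U}\to\mathbb{R}^p$, and $\mathcal{X}\subset\mathbb{R}^n$, $\mathcal{U}\subset\mathbb{R}^m$ are nonempty and bounded. A neural Koopman model consists of an encoder $\phi:\mathbb{R}^n\to\mathbb{R}^N$, a decoder $\psi:\mathbb{R}^N\to\mathbb{R}^n$, and a linear system
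\begin{equation*}
\Sigma_l:\ z(k+1)=Az(k)+Bu(k),\quad \tilde y(k)=Cz(k)+Du(k).
\end{equation*}
We call the lifted dynamics \textit{exact} if $\phi(f(x,u))=A\phi(x)+Bu$ on $\mathcal{X}\times\mathcal{U}$. This does not require the output or the decoder to be exact.

\begin{assumption}\label{assp: lip}
The maps $\phi$, $\psi$, and $\psi\circ\phi$ have Lipschitz constants $L_\phi$, $L_\psi$, and $L_{\psi\circ\phi}$. For every $u\in\mathcal{U}$, the map $g(\cdot,u)$ has Lipschitz constant $L_g$.
\end{assumption}

\begin{definition}[Dissipativity]\label{def: diss}
Given $Q=Q'\leq0$, $S$, and $R=R'$, let $w(y,u)\triangleq y'Qy+2y'Su+u'Ru$. The plant $\Sigma_{nl}$ is \textit{$(Q,S,R)$-dissipative for $\|x\|\geq\eta$} if some storage function $W\geq0$ satisfies
\begin{equation}\label{eqn: diss}
W(f(x,u))-W(x)\leq w(g(x,u),u)
\end{equation}
for all $(x,u)\in\mathcal{X}\times\mathcal{U}$ with $\|x\|\geq\eta$. The model $\Sigma_l$ is \textit{strictly dissipative} with margins $\rho,\nu>0$ if some $V\geq0$ satisfies, for all $z$ and $u$,
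\begin{equation}\label{eqn: strict}
\begin{aligned}
V(Az+Bu)-V(z)\leq{}& w(Cz+Du,u)\\
&-\rho\|z\|^2-\nu\|u\|^2.
\end{aligned}
\end{equation}
\end{definition}

We never assume that $\Sigma_{nl}$ is dissipative.

\section{Transferring Dissipativity\\ from Neural Koopman Models}\label{sec: main}
\subsection{Evaluation Data and Model Errors}
The model is evaluated at finitely many pairs $(x_j,u_j)\in\mathcal{X}\times\mathcal{U}$, with recorded states $\hat x_j$ and outputs $\hat y_j$.

\begin{assumption}\label{assp: noise}
For all $j$, we have $\|\hat x_j-x_j\|\leq\delta_d$ and $\|\hat y_j-g(x_j,u_j)\|\leq\delta_d$.
\end{assumption}

Define the validation errors and the output error by
\begin{align*}
\delta_c&\triangleq\max_j\|\psi(\phi(x_j))-\hat x_j\|,\\
\delta_r&\triangleq\max_j\|C\phi(x_j)+Du_j-\hat y_j\|,\\
e(x,u)&\triangleq g(x,u)-C\phi(x)-Du.
\end{align*}

\begin{assumption}\label{assp: dense}
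For every $(x,u)\in\mathcal{X}\times\mathcal{U}$, some $j$ satisfies $\|x-x_j\|\leq\delta_x$ and $\|e(x_j,u)\|\leq\delta_d+\delta_r$.
\end{assumption}

These are the noise and density assumptions of \cite{xu}, in the form in which its proof uses them.\footnote{If density and model evaluation refer instead to recorded states $\hat x_j\in\mathcal{X}$, take $x_j=\hat x_j$ and replace $\delta_d$ by $(1+L_g)\delta_d$.} The second inequality in Assumption~\ref{assp: dense} is qualification (b). It is automatic for $u=u_j$, and for all $u$ when $g(x,u)-Du$ does not depend on $u$. Following \cite{xu}, we set
\begin{align*}
\delta_g&\triangleq\delta_d+\delta_r+(L_g+\|C\|L_\phi)\delta_x,\\
\delta_b&\triangleq\delta_d+\delta_c+(L_{\psi\circ\phi}+1)\delta_x.
\end{align*}
We also write $\beta\triangleq\delta_b+\|\psi(0)\|$ and, for $\eta>\beta$,
\begin{equation*}
\kappa\triangleq\frac{L_\psi\delta_g}{\eta-\beta}.
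\end{equation*}

\subsection{Dissipativity of the Plant}
We can now state the corrected form of \cite[Theorem~1]{xu}.

\begin{theorem}\label{thm: main}
Let $P=P'>0$ and $\rho,\nu>0$ satisfy
\begin{equation}\label{ineq: lmi}
\begin{bmatrix}
A'PA-P-C'QC+\rho I & A'PB-\hat S\\
B'PA-\hat S' & B'PB-\hat R+\nu I
\end{bmatrix}\leq0,
\end{equation}
where $\hat S=C'QD+C'S$ and $\hat R=D'QD+D'S+S'D+R$. Then $\Sigma_l$ is strictly dissipative with margins $\rho,\nu$ and storage function $V(z)=z'Pz$.

Suppose further that Assumptions~\ref{assp: lip}--\ref{assp: dense} hold, that $\eta>\beta$, and that for some $\tau>0$,
\begin{subequations}\label{ineq: old}
\begin{align}
\rho\geq{}&\frac{L_\psi^2}{(\eta-\beta)^2}\Big[\delta_g^2(\|Q\|+\tau+1)\notag\\
&\quad+\delta_g\|Q\|\|C\|\big(\theta\|\phi(0)\|+2\eta L_\phi\big)\Big],\label{ineq: rho}\\
\nu\geq{}&\|Q\|^2\|D\|^2+\|S\|^2/\tau.\label{ineq: nu}
\end{align}
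\end{subequations}
Here $\theta=1$ if $L_\phi L_\psi\geq1$ or $\operatorname{diam}\mathcal{X}\geq2\eta$, and $\theta=2$ otherwise. Then, for all $(x,u)\in\mathcal{X}\times\mathcal{U}$ with $\|x\|\geq\eta$,
\begin{equation}\label{ineq: transfer}
V(A\phi(x)+Bu)-V(\phi(x))\leq w(g(x,u),u).
\end{equation}
In particular, if the lifted dynamics are exact, then $\Sigma_{nl}$ is $(Q,S,R)$-dissipative for $\|x\|\geq\eta$ with storage function $V\circ\phi$. The same conclusions hold with \eqref{ineq: old} replaced by
\begin{equation}\label{ineq: new}
\rho\geq2\|QC\|\kappa+\Big(\|Q\|+\frac{\|QD+S\|^2}{\nu}\Big)\kappa^2.
\end{equation}
\end{theorem}

\begin{remark}\label{rem: constants}
With $\theta=1$, \eqref{ineq: old} is condition (10) of \cite{xu} with the powers of $\eta$ collected. In terms of $\kappa$, inequality \eqref{ineq: rho} reads
\begin{equation}\label{ineq: c}
\begin{gathered}
\rho\geq c\,\|Q\|\|C\|\kappa+(\|Q\|+\tau+1)\kappa^2,\\
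c\triangleq L_\psi\big(\theta\|\phi(0)\|+2\eta L_\phi\big)/(\eta-\beta).
\end{gathered}
\end{equation}
The proof shows that $c$ may be replaced by $2$. For the Duffing oscillator constants reported in \cite{xu}, with $\delta_d=10^{-2}$, we have $L_\phi L_\psi\approx7$, $\theta=1$, and $c\approx55$.
\end{remark}

The idea of the proof is as follows. The decoder recovers $x$ from $z=\phi(x)$ up to $\delta_b$, so a large state cannot have a small encoding. The bounded output error is then at most $\kappa\|z\|$. It adds three terms to the supply rate, and only one of them contains $u$. Minimizing over $u$ leaves a multiple of $\|z\|^2$, and \eqref{ineq: new} says that $\rho$ covers it.

\subsection{Inexact Lifted Dynamics}
A truncated Koopman model is rarely exact. Its one-step residual can be handled in the same way as the output error.

\begin{proposition}\label{prop: residual}
Let Assumptions~\ref{assp: lip}--\ref{assp: dense} hold, let $P=P'>0$ and $\rho,\nu>0$ satisfy \eqref{ineq: lmi}, and let $\eta>\beta$. Suppose that $\|\phi(f(x,u))-A\phi(x)-Bu\|\leq\delta_z$ on $\mathcal{X}\times\mathcal{U}$, and put $\mu\triangleq L_\psi\delta_z/(\eta-\beta)$. If
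\begin{equation}\label{ineq: residual}
\begin{aligned}
\rho\geq{}&2\|QC\|\kappa+2\|PA\|\mu+\|Q\|\kappa^2+\|P\|\mu^2\\
&+\big(\|QD+S\|\kappa+\|PB\|\mu\big)^2/\nu,
\end{aligned}
\end{equation}
then $\Sigma_{nl}$ is $(Q,S,R)$-dissipative for $\|x\|\geq\eta$ with storage function $\phi(x)'P\phi(x)$.
\end{proposition}

\begin{remark}
For $\delta_z=0$, \eqref{ineq: residual} reduces to \eqref{ineq: new}. If $f$ is $L_f$-Lipschitz in $x$, the residual is $L_\phi(L_f+\|A\|)$-Lipschitz in $x$. A bound $\delta_f$ on it at the states $x_j$, valid for all inputs, therefore gives $\delta_z=\delta_f+L_\phi(L_f+\|A\|)\delta_x$. When the matrices are perturbed to enforce \eqref{ineq: lmi}, both $\delta_r$ and $\delta_z$ must refer to the perturbed matrices.
\end{remark}

\section{Case Study}\label{sec: case}
We use a unit delay model to show that none of the qualifications (a)--(d) can be omitted. All signals are scalar, and
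\begin{gather*}
(A,B,C,D)=(0,1,1,0),\quad (Q,S,R)=(-1,0,1.2),\\
P=1.19,\quad\rho=0.19,\quad\nu=0.01,\quad\eta=\tau=1.
\end{gather*}
The matrix in \eqref{ineq: lmi} is zero, and \eqref{ineq: nu} holds. Note that $w(\tilde y,u)=-1$ at $(z,u)=(1,0)$. Hence \eqref{ineq: lmi} does not imply the inequality $w(\tilde y,u)\geq\rho\|z\|^2+\nu\|u\|^2$ used in the last step of the proof in \cite{xu}.

In each example, the evaluation data are noise-free and lie on a uniform grid in $\mathcal{X}$. Let $\rho_0$ be the limit, as $\delta_d,\delta_x\to0$, of the printed threshold
\begin{equation*}
\frac{L_\psi^2}{(1-\beta)^2}\Big[3\delta_g^2+\delta_g\big(|\phi(0)|+2L_\phi\big)\Big].
\end{equation*}
We will find $\rho_0<0.19$, so the printed conditions hold for all small enough $\delta_d,\delta_x>0$. We will also find an input $u^*$ with $f(1,u^*)=1$ and $w(g(1,u^*),u^*)<0$. The left side of \eqref{eqn: diss} vanishes there, so no storage function exists. Unless stated otherwise, $\mathcal{X}=\mathcal{U}=[0,2]$ and $\phi=\psi=\mathrm{id}$. Every encoder and decoder below is affine and nonnegative on $[0,\infty)$, so it can be realized by a ReLU layer without changing any constant.

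\textit{(a) Inexact dynamics.} Take $f(x,u)=g(x,u)=x$. Then $e\equiv0$, $\beta\to0$, and $\rho_0=0$, but $w=-1$ for $u^*=0$. A perfect training fit does not help. Given finitely many training inputs, choose $u^*\in(0,1/2)$ outside them, and let $f(x,u)=h(u)$, where $h:\mathcal{U}\to\mathcal{X}$ is continuous, fixes the training inputs, and has $h(u^*)=1$. The training loss is zero, yet $w<-0.7$.

\textit{(b) Untested inputs.} Take $f(x,u)=u$, $g(x,u)=x+u$, and $u_j=0$ for all $j$. The lifted dynamics are exact, $\delta_r=0$, $\beta\to0$, and $\rho_0=0$, but $w=-2.8$ for $u^*=1$.

\textit{(c) Small radius.} Take $f(x,u)=u$, $g(x,u)=x+1$, and $\psi(z)=z+4$. The lifted dynamics are exact, $e\equiv1$, $\delta_g\to1$, and $\beta\to8$. Thus $\rho_0=5/49$, but $w=-2.8$ for $u^*=1$.

\textit{(d) The missing factor.} Take $\mathcal{X}=[0,1]$, $\mathcal{U}=[1/2,1]$, and
\begin{gather*}
\phi(x)=(1+x)/2,\qquad\psi(z)=2z/3,\\
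f(x,u)=2u-1,\qquad g(x,u)=\phi(x)+0.1.
\end{gather*}
The lifted dynamics are exact, $e\equiv0.1$, and $\psi(\phi(x))-x=(1-2x)/3$. Thus $\delta_g\to0.1$, $\beta\to1/3$, and $\rho_0=0.03+0.15=0.18$, but $w=-1.21+1.2<0$ for $u^*=1$.

\section{Conclusions}
Under qualifications (a)--(d), the dissipativity guarantee of \cite{xu} follows from a sector bound in the lifted space and one completion of squares. The argument supplies the storage function $\phi(x)'P\phi(x)$, needs no prior knowledge that the plant is dissipative, and extends to bounded dynamic residuals under \eqref{ineq: residual}. A natural next step is to enforce \eqref{ineq: residual} during identification.

\appendix
\textit{Proof of Theorem~\ref{thm: main}.}
Evaluating the quadratic form in \eqref{ineq: lmi} at $(z,u)$ gives \eqref{eqn: strict} with $V(z)=z'Pz$, which is the first claim.

\textit{Sector bound.} Fix $(x,u)\in\mathcal{X}\times\mathcal{U}$, take $j$ from Assumption~\ref{assp: dense}, and write $z=\phi(x)$ and $e=e(x,u)$. The maps $e(\cdot,u)$ and $\psi\circ\phi-\mathrm{id}$ have Lipschitz constants $L_g+\|C\|L_\phi$ and $L_{\psi\circ\phi}+1$, and at $x_j$ their norms are at most $\delta_d+\delta_r$ and $\delta_d+\delta_c$. Hence $\|e\|\leq\delta_g$ and $\|\psi(z)-x\|\leq\delta_b$. Now let $\|x\|\geq\eta$. Then
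\begin{equation}\label{ineq: sector}
\eta\leq\|x\|\leq\beta+L_\psi\|z\|,\quad\text{so}\quad\|e\|\leq\delta_g\leq\kappa\|z\|.
\end{equation}

\textit{Completing the square.} Put $G=QD+S$. Expanding $w$ at $g(x,u)=Cz+Du+e$ and using \eqref{eqn: strict}, we obtain
\begin{equation}\label{ineq: square}
\begin{aligned}
&w(g(x,u),u)-V(Az+Bu)+V(z)\\
&\ \geq\rho\|z\|^2+2e'QCz+e'Qe+\big(2e'Gu+\nu\|u\|^2\big)\\
&\ \geq\rho\|z\|^2+2e'QCz+e'Qe-\|G'e\|^2/\nu\\
&\ \geq\big(\rho-2\|QC\|\kappa-\|Q\|\kappa^2-\|G\|^2\kappa^2/\nu\big)\|z\|^2.
\end{aligned}
\end{equation}
Under \eqref{ineq: new} this is nonnegative, which proves \eqref{ineq: transfer}. For exact lifted dynamics, \eqref{ineq: transfer} is \eqref{eqn: diss} with $W=V\circ\phi$.

\textit{The original thresholds.} It remains to see that \eqref{ineq: old} implies \eqref{ineq: new}. By the Cauchy--Schwarz inequality and \eqref{ineq: nu},
\begin{equation*}
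\|G\|^2\leq(\|Q\|\|D\|+\|S\|)^2\leq(1+\tau)\nu.
\end{equation*}
In view of \eqref{ineq: c}, we only need $c\geq2$. With $\lambda=L_\phi L_\psi$, this reads
\begin{equation*}
2(1-\lambda)\eta\leq2\beta+\theta L_\psi\|\phi(0)\|,
\end{equation*}
and is clear if $\lambda\geq1$. Let $\lambda<1$. Inserting $\|z\|\leq\|\phi(0)\|+L_\phi\|x\|$ in \eqref{ineq: sector} gives $(1-\lambda)\|x\|\leq\beta+L_\psi\|\phi(0)\|$, which settles the case $\theta=2$. Finally, $\psi\circ\phi$ is $\lambda$-Lipschitz and moves each point of $\mathcal{X}$ by at most $\delta_b$. Thus $(1-\lambda)\operatorname{diam}\mathcal{X}\leq2\delta_b\leq2\beta$, which settles the case $\operatorname{diam}\mathcal{X}\geq2\eta$. \hfill$\blacksquare$

\medskip
\textit{Proof of Proposition~\ref{prop: residual}.}
Keep the notation above, with $\|x\|\geq\eta$, and let $\xi=\phi(f(x,u))-Az-Bu$. By \eqref{ineq: sector}, $\|\xi\|\leq\delta_z\leq\mu\|z\|$. Replacing $V(Az+Bu)$ by $V(Az+Bu+\xi)$ in the first line of \eqref{ineq: square} subtracts $2\xi'PAz+\xi'P\xi+2\xi'PBu$. Completing the square in $u$ now gives
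\begin{equation*}
\begin{aligned}
&w(g(x,u),u)-V(\phi(f(x,u)))+V(\phi(x))\\
&\quad\geq\rho\|z\|^2+2e'QCz+e'Qe-2\xi'PAz-\xi'P\xi\\
&\qquad-\|G'e-B'P\xi\|^2/\nu.
\end{aligned}
\end{equation*}
Since $\|e\|\leq\kappa\|z\|$ and $\|\xi\|\leq\mu\|z\|$, the right side is nonnegative by \eqref{ineq: residual}. \hfill$\blacksquare$

\end{document}
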